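\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tP}{\widetilde P}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
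\newcommand{\sK}{\mathsf K}
\newcommand{\sT}{\mathsf T}
\newcommand{\CM}{C_{\mathrm{MLS}}}
\newcommand{\CL}{C_{\mathrm{LS}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Entropy Inequalities on Sliding-Window Occupation Count Kernels
and the $L^4$ Sobolev Constant of a Lazy Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be an irreducible reversible kernel on a finite set, with
stationary law $\pi$ and spectral gap $\gamma$. Shifting a stationary
window of length $n$ induces a kernel $\tP_n$ on occupation counts. Xiang
and Zhang bounded the Poincar\'e constant of $\tP_n$ by $n/\gamma$ times a
factor depending only on the number of states. We study how far this
comparison extends to entropy. If $P$ has positive diagonal, the modified
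log-Sobolev constant of $\tP_n$, divided by $n$, converges to an explicit
variational quantity. For lazy $P$ we prove, with universal constants,
\[
 \lim_{n\to\infty}\frac{\CM(\tP_n)}n
 \asymp\sup_f\frac{\|f-\pi(f)\|_{L^4(\pi)}^2}{\ip{f}{(1-P)f}_\pi}.
\]
Thus entropy decay for long windows is equivalent to an $L^4$ Sobolev
inequality for the chain. Among lazy kernels the worst-case order of the
limit is $1/(\gamma\sqrt{\min\pi})$, so no bound proportional to the
log-Sobolev constant of $P$ holds, even on two states. For lazy kernels we
also prove a full log-Sobolev inequality of order $n$, valid for every
window length. For the lazy walk on $\mathbb Z_L^d$, with $d$ fixed and
$n\to\infty$ first, the normalized modified constant has order
$L^{\max\{2,d/2\}}$. If $d\ne4$, the normalized full constant has order
$L^{\max\{4,d\}}$.
\end{abstract}

\tableofcontents

\section{Introduction}

Logarithmic Sobolev inequalities bound the entropy of a density by an
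energy. Since the work of Gross~\cite{Gross} they have been a standard
route to hypercontractivity and concentration, and Diaconis and
Saloff-Coste~\cite{DSC} developed them for finite Markov chains. On a
discrete space there are two inequivalent versions. The weaker, modified
one expresses exponential decay of relative entropy~\cite{BT}. Both imply
a Poincar\'e inequality, and both tensorize as that inequality does. It is
therefore natural to ask whether a given Poincar\'e comparison holds for
entropy too.

We ask this question for occupation counts. Let $P$ be an irreducible
reversible kernel on $\Omega=\{1,\ldots,m\}$, $m\ge2$, with stationary law
$\pi$ and gap $\gamma=1-\lambda_2(P)$. For a stationary trajectory
$(X_t)$ and coordinate vectors $e_x\in\mathbb R^m$, put
\[
 K_t=\sum_{j=0}^{n-1}e_{X_{t+j}},\qquad
 \mu_n=\operatorname{Law}(K_0),\qquad
 \tP_n(k,l)=\Pp(K_1=l\mid K_0=k).
\]
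Time reversal shows that $(K_0,K_1)$ is exchangeable, so $\tP_n$ is
reversible on the support of $\mu_n$. Xiang and Zhang~\cite{XZ} proved
\begin{equation}
 \Gap(\tP_n)\ge\frac1{1080m}\,\frac\gamma n
 \label{eq:XZ}
\end{equation}
and showed that the order in $m$ is optimal. For fixed $m$, this bound is
uniform over all kernels, however small their stationary masses are.

We show that the entropy analogue of \eqref{eq:XZ} is false, and we
identify the correct statement for lazy chains and long windows. What the
chain must satisfy is the critical Sobolev inequality of dimension four.

\subsection{Notation and conventions}

Every base kernel $P$ is finite, irreducible and reversible, with at least
two states. It is \emph{lazy} if $P(x,x)\ge1/2$ for all $x$. We write
$\pi_*=\min_x\pi(x)$, and $p_*$ for the smallest positive entry of $P$.
For functions on $\Omega$, norms and inner products refer to $\pi$, and
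$\cE(f)=\ip f{(1-P)f}$. For count functions, let
\[
 \cD(F,G)=\tfrac12\E\bigl[(F(K_1)-F(K_0))(G(K_1)-G(K_0))\bigr],
 \quad \cD(F)=\cD(F,F),\quad \cJ(F)=\cD(F,\log F).
\]
Also $\Ent(F)=\mu_n(F\log(F/\mu_n(F)))$ and
$\mu_n(F;A)=\mu_n(F\one_A)$. The modified and full log-Sobolev constants
are
\[
 \CM(\tP_n)=\sup_{F>0}\frac{\Ent(F)}{\cJ(F)},\qquad
 \CL(\tP_n)=\sup_f\frac{\Ent(f^2)}{\cD(f)}.
\]
Such suprema are always over nonconstant functions, and $\CL(P)$ is
defined in the same way from $\pi$ and $\cE$. The elementary bound
$\cJ(F)\ge4\cD(\sqrt F)$ gives $4\CM\le\CL$.

\subsection{Main results}

\begin{definition}[Tilt constant and Sobolev constant]
For $g\colon\Omega\to(0,\infty)$, put $\theta_g=\log(g/Pg)$ and
\[
 I(g)=\frac{\pi(g\,Pg\,\theta_g)}{\pi(g\,Pg)},\qquad
 J(g)=\frac{\pi((g-Pg)\,\theta_g)}{\pi(g)}.
\]
Then $J(g)>0$ unless $g$ is constant. Define
\[
 \sM(P)=\sup_{g>0}\frac{I(g)}{J(g)},\qquad
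 \sS(P)=\sup_f\frac{\|f-\pi(f)\|_4^2}{\cE(f)}.
\]
\end{definition}

\begin{theorem}[Exact limit and Sobolev equivalence]
\label{thm:main}
If $P(x,x)>0$ for all $x$, then
\begin{equation}
 \lim_{n\to\infty}\frac{\CM(\tP_n)}n=\sM(P)\in(0,\infty).
 \label{eq:limit}
\end{equation}
If $P$ is lazy, then
\begin{equation}
 2^{-31}\,\sS(P)\le\sM(P)\le2\,\sS(P).
 \label{eq:equiv}
\end{equation}
\end{theorem}

The equivalence holds kernel by kernel, and the number of states does not
enter it.

\begin{corollary}[Square-root obstruction]
\label{cor:root}
There is a universal $c>0$ such that every lazy kernel satisfies
\[
 \frac c{\sqrt{\pi_*}}\le\sM(P)\le\frac2{\gamma\sqrt{\pi_*}}.
\]
For every $\pi$ and $0<\gamma\le1/2$, the kernel
$P(x,y)=(1-\gamma)\one_{\{x=y\}}+\gamma\pi(y)$ has
$\sM(P)\ge c/(\gamma\sqrt{\pi_*})$. For no $m\ge2$ is there a constant
$C_m$ such that $\CM(\tP_n)\le C_m\,n\,\CL(P)$ for all lazy $m$-state
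kernels and all $n$.
\end{corollary}

The next result concerns the stronger inequality and involves no limit.
For lazy $P$, set
\[
 d_s=\max_x\frac{P^s(x,x)}{\pi(x)}-1,\qquad
 \sT(P)=\sum_{s\ge0}\sqrt{d_s}.
\]

\begin{theorem}[Log-Sobolev inequality for every window]
\label{thm:lsi}
There is a universal $C$ such that, for every lazy $P$ and every $n\ge1$,
\[
 \CL(\tP_n)\le C\,n\,\sT(P)^2\log\frac1{p_*}
 \le\frac{4Cn}{\gamma^2\pi_*}\log\frac1{p_*}.
\]
\end{theorem}

On tori of dimension other than four, the first bound has the correct
order for long windows.

\begin{theorem}[Discrete tori]
\label{thm:torus}
Let $P$ be simple random walk on $\mathbb Z_L^d$, $L\ge20$, with holding
probability $1/2$. With constants depending only on $d$, one has
$\sM(P)\asymp L^{\max\{2,d/2\}}$. If $d\ne4$, then
\[
 cL^{\max\{4,d\}}\le\liminf_{n\to\infty}\frac{\CL(\tP_n)}n
 \le\sup_{n\ge1}\frac{\CL(\tP_n)}n\le CL^{\max\{4,d\}}.
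\]
For $d=4$ the same holds with the last bound replaced by $CL^4\log^2L$.
\end{theorem}

For the walk itself, the Poincar\'e constant and both entropy constants
have order $L^2$ in every dimension. Passing to counts separates the two
entropy inequalities by a square.

\begin{remark}[Laziness]
For independent letters, $P(x,y)=\pi(y)$, Jensen's inequality gives
$I(g)\le J(g)$, and hence $\sM(P)\le1$. The lazy version $(1+P)/2$ has
$\sM\asymp\pi_*^{-1/2}$. Thus the lower bound in \eqref{eq:equiv} needs an
assumption on holding probabilities.
\end{remark}

\begin{remark}[Short windows]
No bound on $\CM(\tP_n)/n$ in terms of $m,\gamma,\pi_*$ and $\sS(P)$ holds
for all $n$. Take the symmetric lazy kernel on a six-cycle with transition
probability $\eps$ on one edge $xy$ and $1/4$ on the others. These
parameters do not degenerate as $\eps\to0$. For $n=4$, the count
$k=2e_x+2e_y$ has mass of order $\eps$. Its neighbors contain both $x$ and
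$y$, so they have mass $O(\eps)$. Let $F=1/\eps$ at $k$,
$F=1/(\eps\log(1/\eps))$ at its neighbors, and $F=1$ elsewhere. Then
$\Ent(F)\ge c\log(1/\eps)$ and $\cJ(F)=O(\log\log(1/\eps))$. In
particular, the factor involving $p_*$ cannot be deleted from
Theorem~\ref{thm:lsi}.
\end{remark}

\subsection{Proof sketch of Theorem~\ref{thm:main}}

Reweight a long window by $\exp(\theta_g\cdot K_0)$. A letter in the
middle then has law proportional to $\pi g\,Pg$, whereas an end letter has
law proportional to $\pi g$. The entropy, about $nI(g)$, is accumulated in
the middle. The energy, about $J(g)$, is produced at the ends. For a lazy
chain, a state of mass $\eta$ with $g=\eta^{-1/2}$ can fill a fixed
fraction of the window while appearing at an end with probability only of
order $\sqrt\eta$. This is the source of the square root.

We compare $\sM$ with $\sS$ by Cauchy--Schwarz in one direction. In the
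other we test with the resolvent of a Dirichlet eigenfunction.

The main step is to show that no density is asymptotically worse than a
tilt. A local limit theorem handles counts in the interior of the simplex.
An exchange of excursions shows that a density with bounded $\cJ$ puts
little mass near the faces. This proves the inequality with an additive
error $o(n)$. We remove the error by truncating the density and comparing
its lower part with a uniformly log-concave measure.

\subsection{Related work and explanation}

The closest work is~\cite{XZ}, which treats the spectral gap. It also
describes an earlier bound of Xiang, Xin and Zhang for strictly positive
kernels. From~\cite{XZ} we use only the elementary estimate
\eqref{eq:crude}. Permuting excursions without changing a count is central
to that paper, and exchangeability of excursions goes back at least to
Diaconis and Freedman~\cite{DF}.

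Formula \eqref{eq:limit} has precedents for diffusions. Chewi and
Stromme~\cite{CS} identified the low-temperature limit of the log-Sobolev
constant with the Polyak--\L ojasiewicz constant of the potential, also by
treating small and large scales separately. For the corresponding
mean-field question see~\cite{DGPS,Mon,MF}. Kraaij~\cite{Kr} studied
inequalities between a rate function and its dissipation, of which
$I\le\sM J$ is an instance.

Here the transition probabilities are averages over hidden words, and the
faces of the simplex matter. Theorem~\ref{thm:torus} is proved with test
functions supported on faces, and they make the full log-Sobolev constant
much larger than the modified one. We know of no earlier connection
between count kernels and the $L^4$ Sobolev inequality. We use the
truncation method of~\cite{BCLS}, the Orlicz-norm description of entropy
in~\cite{BG}, and the approximate tensorization theorem of~\cite{CMT}.

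\subsection{Proof roadmap and paper structure}

Section~\ref{sec:tilt} computes the effect of a tilt and proves the lower
bound in \eqref{eq:limit}. Section~\ref{sec:sobolev} proves
\eqref{eq:equiv} and Corollary~\ref{cor:root}.
Sections~\ref{sec:macro} and~\ref{sec:local} prove the upper bound in
\eqref{eq:limit}. Theorems~\ref{thm:lsi} and~\ref{thm:torus} are proved in
Sections~\ref{sec:lsi} and~\ref{sec:torus}.

\section{Tilted kernels and local asymptotics}
\label{sec:tilt}

In Sections~\ref{sec:tilt}, \ref{sec:macro} and~\ref{sec:local}, $P$ is
fixed and has positive diagonal, and constants may depend on it. On
$\mathbb R^m$ we use the Euclidean norm $|z|^2=\sum_xz_x^2/\pi(x)$.

Every admissible word of length $n$ has probability at least
$\pi_*p_*^n$. Together with the large deviation upper bound for empirical
measures~\cite{DZ}, this gives, for each $\delta>0$ and large $n$,
\begin{equation}
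 \mu_n(k)\ge e^{-C_0n}\ \text{ on the support},\qquad
 \mu_n(|k-n\pi|\ge\delta n)\le e^{-c_\delta n}.
 \label{eq:ld}
\end{equation}
For every irreducible reversible kernel, Lemmas 3.1 and 3.2
of~\cite{XZ} give
\begin{equation}
 \Var_{\mu_n}(f)\le4n\max\{n,\gamma^{-1}\}\,\cD(f).
 \label{eq:crude}
\end{equation}
The case $n=1$ is the Poincar\'e inequality for $P$.

\subsection{The tilted chain}

For $g>0$, the kernel $P_g(x,y)=P(x,y)g(y)/Pg(x)$ is reversible for
$\nu_g=\pi g\,Pg/\pi(g\,Pg)$. A word $(x_0,\ldots,x_{n-1})$ with count $k$
satisfies
\begin{equation}
 e^{\theta_g\cdot k}\prod_{i=0}^{n-2}P(x_i,x_{i+1})
 =\frac{g(x_0)}{Pg(x_{n-1})}\prod_{i=0}^{n-2}P_g(x_i,x_{i+1}).
 \label{eq:word}
\end{equation}
Let $\Delta$ be the set of strictly positive probability vectors, and put
$\beta=(2-\gamma)/\gamma$. The positive diagonal excludes the eigenvalue
$-1$, so $\beta>0$.

\begin{lemma}[Parametrization by the mean count]
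\label{lem:param}
For each $\nu\in\Delta$ there is a unique $g_\nu>0$ with
$\pi g_\nu Pg_\nu=\nu$, and it depends smoothly on $\nu$. Write
$I(\nu),J(\nu),\theta_\nu$ for the quantities associated with $g_\nu$.
Then $I$ and its gradient vanish at $\pi$,
\[
 \nabla^2I(\pi)[z,z]\ge|z|^2/\beta\quad\text{when }\textstyle\sum_xz_x=0,
 \qquad\text{and}\qquad \sM(P)\ge\beta/2.
\]
\end{lemma}

\begin{proof}
Because the diagonal is positive, the function
\[
 u\longmapsto\tfrac12\sum_{x,y}\pi(x)P(x,y)e^{u_x+u_y}-\nu\cdot u
\]
is coercive and has positive definite Hessian. Its critical point equation
is $\pi g\,Pg=\nu$ with $g=e^u$. This gives existence and uniqueness, and
the implicit function theorem gives smoothness.

For $g=1+tf$ with $\pi(f)=0$, Taylor expansion gives
$\nu_g=\pi(1+t(1+P)f)+O(t^2)$ and
\[
 I(g)=\tfrac{t^2}2\ip f{(1-P^2)f}+O(t^3),\qquad
 J(g)=t^2\|(1-P)f\|_2^2+O(t^3).
\]
Hence the Hessian in the direction $z=\pi v$ is
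$\ip v{(1-P)(1+P)^{-1}v}\ge|z|^2/\beta$. If $Pf=(1-\gamma)f$, then
$I(g)/J(g)\to\beta/2$ as $t\to0$.
\end{proof}

\subsection{The law of the two endpoints}

For $\nu\in\Delta$ and $g=g_\nu$, define a probability on $\Omega^2$ by
\[
 r_\nu(x,y)=\frac{\pi(x)g(x)\,\pi(y)Pg(y)}{\pi(g)^2}.
\]
Direct summation gives
\begin{equation}
 \sum_{x,y}r_\nu(x,y)\{\theta_\nu(x)-\theta_\nu(y)\}=J(\nu),\qquad
 \sum_{x,y}r_\nu(x,y)e^{\theta_\nu(y)-\theta_\nu(x)}=1.
 \label{eq:r}
\end{equation}

\begin{lemma}[Local limit with endpoints]
\label{lem:llt}
There is a continuous $A\colon\Delta\to(0,\infty)$ such that, uniformly
over integer vectors $k$ with $\nu=k/n$ in a compact subset of $\Delta$,
\[
 \Pp(K_0=k,\ X_0=x,\ X_n=y)
 =(1+o(1))\,A(\nu)\,n^{-(m-1)/2}e^{-nI(\nu)}\,r_\nu(x,y).
\]
\end{lemma}

\begin{proof}
Let $\Pp_x^g$ be the law of the $P_g$-chain from $x$, where $g=g_\nu$. By
\eqref{eq:word}, the left side equals
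\[
 e^{-nI(\nu)}\pi(x)g(x)
 \sum_z\Pp_x^g(K_0=n\nu,\ X_{n-1}=z)\frac{P(z,y)}{Pg(z)}.
\]
The classical local limit theorem~\cite{Kol} makes the probability in the
sum asymptotic to $\nu(z)n^{-(m-1)/2}$ times a positive continuous
function of $\nu$. Since $\sum_z\nu(z)P(z,y)/Pg(z)=\pi(y)Pg(y)$, the
formula follows.

We check the hypotheses of that theorem and its uniformity. Fourier
inversion involves powers of the matrix $(P_g(x,y)e^{i\xi_y})$, where
$\xi$ ranges over the frequency torus with $\xi_m=0$. Suppose this matrix
has an eigenvalue $\lambda$ of modulus one, with eigenvector $v$.
Irreducibility forces $|v|$ to be constant and
$\lambda v(x)=e^{i\xi_y}v(y)$ whenever $P(x,y)>0$. Taking $y=x$ gives
$\xi=0$. By compactness, frequencies outside a fixed neighborhood of zero
contribute an exponentially small amount, uniformly in $\nu$.

Near zero the leading eigenvalue is simple and equals
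$\exp\{i\nu\cdot\xi-\frac12\Sigma_\nu(\xi)+O(|\xi|^3)\}$. Here
$\Sigma_\nu$ is the quadratic form of $(1+P_g)(1-P_g)^{-1}$ on centered
functions in $L^2(\nu)$. It is positive definite because $P_g$ has
positive diagonal. The leading spectral projection tends to
$(x,z)\mapsto\nu(z)$, and the rest of the spectrum stays away from the
unit circle. All of this is locally uniform in $\nu$, and Gaussian
integration gives the stated asymptotics.
\end{proof}

\begin{proposition}[Exponential test functions]
\label{prop:lower}
One has $\liminf_n\CM(\tP_n)/n\ge\sM(P)$.
\end{proposition}

\begin{proof}
Scale a nonconstant $g>0$ so that $\pi(g\,Pg)=1$, and let
$F(k)=e^{\theta_g\cdot k}$. By \eqref{eq:word} and convergence of
$P_g^n$,
\[
 \E[F(K_0);\,X_0=x,\,X_n=y]\longrightarrow\pi(g)^2r_{\nu_g}(x,y).
\]
Exchangeability and \eqref{eq:r} give
$\cJ(F)=\E[F(K_0)\{\theta_g(X_0)-\theta_g(X_n)\}]\to\pi(g)^2J(g)$.
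Also $\mu_n(F)\to\pi(g)^2$, and the law of large numbers for $P_g$ gives
$\Ent(F)/n\to\pi(g)^2I(g)$.
\end{proof}

\section{Comparison with the Sobolev constant}
\label{sec:sobolev}

\subsection{The upper bound}

\begin{proposition}[Sobolev control of tilts]
\label{prop:MS}
If $a=\min_xP(x,x)>0$, then $\sM(P)\le\sS(P)/a$.
\end{proposition}

\begin{proof}
Let $\pi(g)=1$ and $h=Pg$. The logarithmic mean is at most the arithmetic
mean, so $J(g)\ge\pi(2(g-h)^2/(g+h))$. Two applications of
Cauchy--Schwarz give
\[
 \cE(g)^2=\ip{g-1}{g-h}^2
 \le J(g)\,\pi\Bigl((g-1)^2\,\frac{g+h}2\Bigr)
 \le J(g)\,\|g-1\|_4^2\,\|g\|_2.
\]
Thus $\cE(g)\le\sS J(g)\|g\|_2$. From $\log u\le u-1$ we get
$\pi(gh\theta_g)\le\cE(g)$. Finally,
$\pi(gh)\ge a\|g\|_2^2\ge a\|g\|_2$, so $I(g)\le\sS J(g)/a$.
\end{proof}

\subsection{The lower bound}

For nonempty $A\subset\Omega$, let $\lambda(A)$ be the minimum of
$\cE(f)/\|f\|_2^2$ over nonzero $f$ supported in $A$. Put
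\[
 \sK=\max_{0<\pi(A)\le1/2}\frac1{\lambda(A)\sqrt{\pi(A)}}.
\]
The next lemma is the usual truncation argument~\cite{BCLS}.

\begin{lemma}[From Dirichlet eigenvalues to Sobolev]
\label{lem:FK}
One has $\sS(P)\le256\,\sK$.
\end{lemma}

\begin{proof}
Let $f\ge0$ have support of mass at most $1/2$. For $j\in\mathbb Z$, put
$a_j=\pi(f>2^j)$ and $f_j=\min\{(f-2^j)_+,2^j\}$. Then
$\sum_j\cE(f_j)\le\cE(f)$ and
$4^ja_{j+1}\le\|f_j\|_2^2\le\sK\sqrt{a_j}\,\cE(f_j)$. The finite sum
$\Sigma=\sum_j16^ja_j$ therefore satisfies
\[
 \Sigma=16\sum_j16^ja_{j+1}
 \le16\sK\sum_j4^j\sqrt{a_j}\,\cE(f_j)\le16\sK\sqrt\Sigma\,\cE(f).
\]
Hence $\|f\|_4^2\le4\sqrt\Sigma\le64\sK\cE(f)$. For general $f$, subtract
a median and apply this to $f_+$ and $f_-$. Then use
$\cE(f_+)+\cE(f_-)\le\cE(f)$ and $\|f-\pi(f)\|_4\le2\|f\|_4$.
\end{proof}

\begin{proposition}[A resolvent witness]
\label{prop:SM}
If $P$ is lazy, then $\sM(P)\ge2^{-31}\sS(P)$.
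\end{proposition}

\begin{proof}
For $g>0$, laziness gives $h=Pg\ge g/2$. On $(0,2]$ one has
$t\log t\ge t-1+(t-1)^2/4$. Take $t=g/h$, multiply by $h^2$, and
integrate. Since the spectrum of $P$ lies in $[0,1]$,
\[
 \pi(gh\theta_g)\ge\ip{Pg}{(1-P)g}+\tfrac14\|(1-P)g\|_2^2
 \ge\tfrac14\cE(g).
\]
Also $\pi(gh)\le\|g\|_2^2$ and $(g-h)\theta_g\le2(g-h)^2/g$. Consequently,
for nonconstant $g$,
\begin{equation}
 \sM\ge\frac{\cE(g)\,\pi(g)}{8\|g\|_2^2\;\pi\bigl((g-Pg)^2/g\bigr)}.
 \label{eq:Mlower}
\end{equation}

Let $A$ attain $\sK$, and write $\lambda=\lambda(A)$. Let $u\ge0$ be a
corresponding Dirichlet eigenfunction with $\|u\|_2=1$. Then
$(1-P)u\le\lambda u$ on all of $\Omega$. Define
\[
 w=4\lambda(4\lambda+1-P)^{-1}u.
\]
The operator applied to $u$ is a Markov kernel preserving $\pi$. Therefore
\[
 w\ge\tfrac45u,\qquad \|w\|_2\le1,\qquad
 \pi(w)=\pi(u)\le\sqrt{\pi(A)},\qquad
 |(1-P)w|=4\lambda|u-w|\le4\lambda w.
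\]
In particular, $\Var_\pi(w)\ge\frac{16}{25}-\frac12>\frac19$. H\"older's
inequality for $v=w-\pi(w)$ gives
\[
 \tfrac1{27}\le\|v\|_2^3\le\|v\|_1\|v\|_4^2
 \le2\sqrt{\pi(A)}\,\sS\,\cE(w).
\]
Now take $g=1+w$. Then $\pi(g)\ge1$, $\|g\|_2\le2$, and
$\pi((g-Pg)^2/g)\le16\lambda^2\sqrt{\pi(A)}$. By \eqref{eq:Mlower} and
Lemma~\ref{lem:FK},
\[
 \sM\ge\frac1{54\cdot512\,\sS\,\lambda^2\pi(A)}
 \ge\frac{\sK^2}{2^{15}\sS}\ge2^{-31}\sS.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:root}]
The bound $\|f\|_4^2\le\pi_*^{-1/2}\|f\|_2^2$ gives
$\sS\le1/(\gamma\sqrt{\pi_*})$. The indicator of a state $x$ of mass
$\pi_*$ gives $\sS\ge1/\{4(1-P(x,x))\sqrt{\pi_*}\}$. The estimates on
$\sM$ now follow from Propositions~\ref{prop:MS} and~\ref{prop:SM}. By
\cite[Corollary A.4]{DSC}, $\CL(P)\le C\gamma^{-1}\log(1/\pi_*)$ with a
universal $C$. For the last assertion, take the displayed kernel with
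$\gamma=1/2$, apply Proposition~\ref{prop:lower}, and let $\pi_*\to0$.
\end{proof}

\section{Entropy on the large deviation scale}
\label{sec:macro}

We will need densities that vanish, so we cap the logarithm in $\cJ$. For
$R\ge1$ and $s,t\ge0$, let
\[
 \psi_R(s,t)=|s-t|\min\{|\log(s/t)|,R\},\qquad
 \cJ_R(G)=\tfrac12\E\,\psi_R(G(K_0),G(K_1)),
\]
where $\psi_R(s,0)=\psi_R(0,s)=Rs$. The energy $\cJ_R$ increases with $R$
and is at most $\cJ$.

\subsection{Windows near a face}

\begin{lemma}[Bounded energy excludes the faces]
\label{lem:face}
For $D\ge1$ and $0<\eps<1$ there are $\eta>0$ and $R\ge1$ with the
following property for all large $n$. If $G\ge0$, $\mu_n(G)=1$ and
$\cJ_R(G)\le D$, then $\mu_n(G;\min_xk_x\le\eta n)\le\eps$.
\end{lemma}

\begin{proof}
Call a word \emph{rich} if it contains $v,s,v$ as a subsequence for all
states $v\ne s$. By irreducibility there are $\ell$ and $p>0$ such that,
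from any state, the next $\ell$ letters are rich with probability at least
$p$.

Let $\Qq_t$ be the path law with density $G(K_t)$ relative to $\Pp$. If
$1\le b\le R$ and $s>e^bs'$, then $\psi_R(s,s')\ge bs/2$. Hence every
event $E$ satisfies
\begin{equation}
 \Qq_t(E)\le e^b\,\Qq_{t+1}(E)+4D/b.
 \label{eq:contig}
\end{equation}
Set $\eps_0=p\eps$, $b_t=8D/\eps_t$ and
$\eps_{t+1}=\frac12\eps_te^{-b_t}$. Choose $R=b_\ell$ and
$\eta=\eps_\ell/(8\ell m)$. By \eqref{eq:contig},
$\Qq_0(E)>\eps_0$ implies $\Qq_\ell(E)>\eps_\ell$. Apply this to
\[
 E=\{\min_xK_{0,x}\le\eta n,\ (X_n,\ldots,X_{n+\ell-1})\text{ is rich}\}.
\]
If the conclusion of the lemma fails, the Markov property gives
$\Qq_0(E)>\eps_0$. It remains to show that $\Qq_\ell(E)\le\eps_\ell$.

For large $n$, the event $E$ forces $\min_xK_{\ell,x}\le2\eta n$.
Condition on such a value $K_\ell=k$. Choose states $v\ne s$ with
$k_v\ge n/m$ and $k_s\le2\eta n$. Permuting the $k_v-1$ excursions between
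consecutive visits to $v$ preserves both the probability and the count of
the window. These excursions are therefore exchangeable under
$\Qq_\ell(\,\cdot\mid K_\ell=k)$, and at most $k_s$ of them contain $s$.
If the last $\ell$ letters are rich, one of the last $\ell$ excursions
contains $s$. This has conditional probability at most
$\ell k_s/(k_v-1)\le4\ell m\eta<\eps_\ell$.
\end{proof}

\subsection{The inequality with an additive error}

\begin{proposition}[Macroscopic entropy bound]
\label{prop:macro}
For every $\eps>0$ there are $R_0$ and $n_0$ such that, for $R\ge R_0$,
$n\ge n_0$ and $G\ge0$,
\begin{equation}
 \Ent(G)\le\mu_n\Bigl(G\log\frac1{\mu_n}\Bigr)
 \le n\sM\,\cJ_R(G)+\eps n\,\mu_n(G).
 \label{eq:macro}
\end{equation}
\end{proposition}

\begin{proof}
Normalize $\mu_n(G)=1$. The first inequality follows from
$G(k)\mu_n(k)\le1$. By \eqref{eq:ld}, the second is immediate if
$\cJ_R(G)\ge C_0/\sM$. Otherwise, for large $R$ and $n$,
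Lemma~\ref{lem:face} provides $\eta>0$, independent of $G$, with
$\mu_n(G;\min_xk_x\le\eta n)\le\eps/(2C_0)$. Let $\chi$ be continuous and
compactly supported in $\Delta$, with values in $[0,1]$, and equal to one
when $\min_x\nu(x)\ge\eta$. Lemma~\ref{lem:llt} and $I\le\sM J$ give
\begin{equation}
 \frac1n\mu_n\Bigl(G\log\frac1{\mu_n}\Bigr)
 \le\sM\sum_k\mu_n(k)G(k)(\chi J)(k/n)+\frac\eps2+o(1).
 \label{eq:macro1}
\end{equation}

Let $\Psi(a)=a+1-e^{-a}$. We claim that
\begin{equation}
 \psi_R(s,t)\ge s\Psi(a)+t\Psi(-a)\qquad(|a|\le R-1).
 \label{eq:tangent}
\end{equation}
If $|\log(s/t)|\le R$, add the inequalities
$s\log(s/t)\ge sa+s-te^a$ and $t\log(t/s)\ge-ta+t-se^{-a}$. If
$s\ge e^Rt$, then $\Psi(a)+\Psi(-a)\le0$ bounds the right side of
\eqref{eq:tangent} by $(s-t)\Psi(a)\le R(s-t)$. The remaining case is
symmetric.

Put $\bar\nu=(K_0+K_1)/(2n)$. On $\{\chi(\bar\nu)>0\}$, let
\[
 a=\theta_{\bar\nu}\cdot(K_0-K_1)
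  =\theta_{\bar\nu}(X_0)-\theta_{\bar\nu}(X_n).
\]
This variable is bounded independently of $n$, and it changes sign when
$K_0$ and $K_1$ are exchanged. For large $R$, \eqref{eq:tangent} gives
\[
 \cJ_R(G)\ge\E[G(K_0)\chi(\bar\nu)\Psi(a)].
\]
By Lemma~\ref{lem:llt} and \eqref{eq:r},
$\E[\chi(\bar\nu)\Psi(a)\mid K_0=k]=(\chi J)(k/n)+o(1)$ uniformly in $k$.
The sum in \eqref{eq:macro1} is thus at most $\cJ_R(G)+o(1)$. All errors
are uniform in $G$, and \eqref{eq:macro} follows.
\end{proof}

\section{Densities near equilibrium and the exact limit}
\label{sec:local}

\subsection{A tail estimate}

Write $\mathcal O_\delta=\{k:|k-n\pi|\ge\delta n\}$.

\begin{lemma}[Variance away from equilibrium]
\label{lem:tail}
For every $\delta>0$, all large $n$ and all $f$,
\[
 \mu_n\bigl((f-\mu_n(f))^2;\mathcal O_\delta\bigr)\le C_\delta\cD(f).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ take values in $[0,1]$, equal one on $\mathcal O_\delta$,
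vanish off $\mathcal O_{\delta/2}$, and have Lipschitz constant
$2/(\delta n)$. Put $u=\zeta(f-\mu_n(f))$. By \eqref{eq:ld},
$\log(1/\mu_n)\ge c_{\delta/2}n$ on the support of $u$. Apply
\eqref{eq:macro} to $u^2$ with $\eps=c_{\delta/2}/2$. Since
$\psi_R(s,t)\le C_R(\sqrt s-\sqrt t)^2$, we get
$\mu_n(u^2)\le C_\delta\cD(u)$. Finally,
$\cD(u)\le2\cD(f)+C_\delta n^{-2}\Var_{\mu_n}(f)$, and \eqref{eq:crude}
applies.
\end{proof}

\subsection{Comparison with a log-concave measure}

\begin{proposition}[Densities of small exponential height]
\label{prop:local}
For every $\kappa>0$ there is $\eps>0$ with the following property for all
large $n$. If $f\ge0$, $\mu_n(f^2)=1$ and $f^2\le e^{3\eps n}$, then
$\Ent(f^2)\le(2\beta+\kappa)\,n\,\cD(f)$.
\end{proposition}

\begin{proof}
We choose first $\delta$ small, then $\eps$ small, and then $n$ large. The
symbol $\omega$ denotes quantities that tend to zero with $\delta$. Since
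$\Ent(f^2)\le3\eps n$, we may assume $\cD(f)\le3\eps/(2\beta)$.

\smallskip\noindent\emph{A continuous measure.}
In the hyperplane $\sum_xz_x=n$, let $Z$ have density proportional to
$e^{-nI(z/n)}$ on the ball $|z-n\pi|\le2\delta n$. By
Lemma~\ref{lem:param}, the potential has Hessian at least
$1/((\beta+\omega)n)$ there. The log-Sobolev inequality for uniformly
log-concave measures on a convex set~\cite{BL} gives, for Lipschitz $u$,
\begin{equation}
 \Ent(u(Z)^2)\le2(\beta+\omega)n
 \sum_{x<y}\pi(x)\pi(y)\,\E\bigl(\partial_{e_y-e_x}u(Z)\bigr)^2.
 \label{eq:BE}
\end{equation}
We used that the squared dual of $|\cdot|$ on $\{\sum_xz_x=0\}$ is
$\xi\mapsto\sum_{x<y}\pi(x)\pi(y)(\xi_y-\xi_x)^2$.

Fix a fundamental parallelepiped of the lattice
$\{z\in\mathbb Z^m:\sum_xz_x=0\}$, and let $[z]$ be the integer point whose
cell contains $z$. For $v$ in any fixed bounded subset of
$\{\sum_xv_x=0\}$ and large $n$,
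\begin{align}
 \Pp([Z+v]=k)&\le(1+\omega)\mu_n(k)&&\text{for all }k,
 \label{eq:c1}\\
 \mu_n(k)&\le(1+\omega)\Pp([Z]=k)&&\text{for }k\notin\mathcal O_\delta,
 \label{eq:c2}\\
 \pi(x)\pi(y)&\le(1+\omega)\tP_n(k,k+e_y-e_x)
 &&\text{for }k\notin\mathcal O_{3\delta}.
 \label{eq:c3}
\end{align}
Indeed, off $\mathcal O_{3\delta}$ a bounded displacement changes
$nI(z/n)$ by $O(\delta)$. By Lemma~\ref{lem:llt}, both laws in
\eqref{eq:c1} are proportional to $e^{-nI(k/n)}$ up to factors
$1\pm\omega$. For cells not contained in the ball, the upper bound on
$\Pp([Z+v]=k)$ still holds. Both laws give mass $o(1)$ to
$\mathcal O_\delta$, so their normalizations agree up to such factors.
This proves \eqref{eq:c1} and \eqref{eq:c2}. Inequality \eqref{eq:c3}
follows from the same lemma and $r_\pi(x,y)=\pi(x)\pi(y)$.

\smallskip\noindent\emph{Interpolation.}
Extend $f$ by zero to all integer points. Let
$V=\sum_{x<y}U_{xy}(e_y-e_x)$ with independent uniform
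$U_{xy}\in[0,1]$, and put $\tilde f(z)=\E f([z+V])$. If $V^{xy}$ omits the
$(x,y)$ term, then $\tilde f$ is Lipschitz and, almost everywhere,
\[
 \partial_{e_y-e_x}\tilde f(z)
 =\E\bigl\{f([z+V^{xy}]+e_y-e_x)-f([z+V^{xy}])\bigr\}.
\]
Jensen's inequality with \eqref{eq:BE}, \eqref{eq:c1} and \eqref{eq:c3}
yields the first bound in
\begin{equation}
 \Ent(\tilde f(Z)^2)\le(2\beta+\omega)n\cD(f),\qquad
 \E\bigl(\tilde f(Z)-f([Z])\bigr)^2\le C\cD(f).
 \label{eq:interp}
\end{equation}
For the second, $[Z+V]-[Z]$ lies in a fixed finite set. Write each element
of this set as a sum of vectors $e_y-e_x$, telescope, and use
\eqref{eq:c1} and \eqref{eq:c3}.

\smallskip\noindent\emph{Return to the lattice.}
Let $c=\E\tilde f(Z)^2$. By \eqref{eq:c2}, \eqref{eq:interp} and
Lemma~\ref{lem:tail},
\[
 1=\mu_n(f^2)\le4c+C_\delta\cD(f)+2\mu_n(\mathcal O_\delta).
\]
Hence $c\ge1/8$. Put $\phi(u)=\{u^2\log(u^2/c)-u^2+c\}^{1/2}$, so that
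$\phi(\sqrt c)=0$. With $t=u^2/c\ne1$,
\[
 \phi'(u)^2=\frac{t\log^2t}{t\log t-t+1}\le C(1+\log_+t).
\]
Thus $\phi$ has Lipschitz constant at most $\sqrt{C\eps n}$ on
$[0,e^{3\eps n/2}]$. Moreover, $\Ent(f^2)\le\mu_n(\phi(f)^2)$ and
$\E\phi(\tilde f(Z))^2=\Ent(\tilde f(Z)^2)$. By \eqref{eq:c2},
\eqref{eq:interp} and the triangle inequality in $L^2$,
\[
 \mu_n(\phi(f)^2;\mathcal O_\delta^c)
 \le(1+\omega)\bigl(\sqrt{2\beta+\omega}+\sqrt{C\eps}\bigr)^2n\cD(f).
\]
By \eqref{eq:c1} and \eqref{eq:crude},
\[
 (\sqrt c-\mu_n(f))^2\le\E(\tilde f(Z)-\mu_n(f))^2
 \le2\Var_{\mu_n}(f)\le Cn^2\cD(f).
\]
Lemma~\ref{lem:tail} and \eqref{eq:ld} therefore give
\[
 \mu_n(\phi(f)^2;\mathcal O_\delta)
 \le C\eps n\,\mu_n((f-\sqrt c)^2;\mathcal O_\delta)
 \le C_\delta\,\eps n\cD(f).
\]
Adding the two contributions proves the proposition.
\end{proof}

\subsection{Proof of the exact limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
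Only the upper bound in \eqref{eq:limit} remains. Fix $0<\kappa<1/4$ and
take $\eps$ from Proposition~\ref{prop:local}. Apply
Proposition~\ref{prop:macro} with error $\kappa\eps$, and fix $R\ge R_0$
with $(1-e^{-R})^{-1}\le1+\kappa$. Let $n$ be large, $F>0$ and
$\mu_n(F)=1$. Since $\Ent(F)$ is the mean of the nonnegative function
$F\log F-F+1$,
\begin{equation}
 u:=\mu_n(F;F>e^{\eps n})\le\frac{2\Ent(F)}{\eps n}.
 \label{eq:u}
\end{equation}
We claim that
\begin{equation}
 \Ent(F)\le(1+\kappa)(\sM+\kappa)\,n\cJ(F)+4\kappa\Ent(F).
 \label{eq:goal}
\end{equation}
If $u>1/2$, this follows directly from \eqref{eq:macro} and \eqref{eq:u}.

Suppose $u\le1/2$. Among the levels $e^{\eps n+jR}$, $0\le j\le\eps n/R$,
there is a level $B$ with
\[
 \mu_n(F;B<F<Be^R)\le\frac{Ru}{\eps n}.
\]
Entropy is convex and homogeneous, so
$\Ent(F)\le\Ent(F\wedge B)+\Ent((F-B)_+)$. The function $F\wedge B$ has
mean at least $1/2$ and is at most $e^{2\eps n}$. After normalization,
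Proposition~\ref{prop:local} applies to its square root. Using
$4\cD(\sqrt G)\le\cJ(G)$ and $\beta/2\le\sM$, we obtain
\[
 \Ent(F\wedge B)\le(\sM+\kappa)\,n\cJ(F\wedge B).
\]
Let $G=F\one_{\{F>B\}}\ge(F-B)_+$. The two inequalities in
\eqref{eq:macro} give
\[
 \Ent((F-B)_+)\le n\sM\cJ_R(G)+\kappa\eps nu.
\]
An edge with $F$-values $t\le B<s$ contributes $Rs$ to the integrand of
$\cJ_R(G)$. If $s\ge Be^R$, this is at most $(1+\kappa)(s-B)\log(s/B)$.
Edges not crossing the level $B$ contribute no more than they do to
$\cJ(F\vee B)$. Hence
\[
 \cJ_R(G)\le(1+\kappa)\cJ(F\vee B)+R\,\mu_n(F;B<F<Be^R).
\]
Edge by edge, $\cJ(F\wedge B)+\cJ(F\vee B)\le\cJ(F)$. The remaining errors
total at most $(\sM R^2/\eps+\kappa\eps n)u$, which is at most
$4\kappa\Ent(F)$ for large $n$ by \eqref{eq:u}. This proves
\eqref{eq:goal}, with a threshold on $n$ independent of $F$. Let
$n\to\infty$ and then $\kappa\to0$.
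\end{proof}

\section{A logarithmic Sobolev inequality for every window}
\label{sec:lsi}

In this section $P$ is lazy and all constants are universal. We close the
window into a cycle. Rotation then moves any block of letters to an end
without changing the count.

\subsection{Two entropy tools}

Let $\|\cdot\|_N$ be the Luxemburg norm for $N(x)=x^2\log(1+x^2)$. Bobkov
and G\"otze~\cite[Proposition 4.1]{BG} proved that, on any probability
space,
\begin{equation}
 \sup_{t\in\mathbb R}\Ent((f+t)^2)\asymp\|f-\E f\|_N^2.
 \label{eq:BG}
\end{equation}
On a finite space whose atoms have mass at least $\alpha\le1/2$, one has
$f^2\le\|f\|_2^2/\alpha$. Hence
\begin{equation}
 \|f\|_N^2\le C\log(1/\alpha)\|f\|_2^2,\qquad
 \Ent(f^2)\le C\log(1/\alpha)\Var(f).
 \label{eq:atoms}
\end{equation}

We also use the following case of~\cite[Corollary 2.3]{CMT}. Suppose the
finite-valued variables $Z_i$ are indexed by a cycle of length at least
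three. Suppose their density relative to a product law is proportional to
$\exp\sum_iw_i(z_i,z_{i+1})$, with $\|w_i\|_\infty\le0.011$. Then, for
$G=G(Z)\ge0$,
\begin{equation}
 \Ent(G)\le2\sum_i\E\Ent(G\mid Z_j,\ j\ne i).
 \label{eq:AT}
\end{equation}

\subsection{Closing the window}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Let $q_s(x,y)=P^s(x,y)/\pi(y)$. Since $P$ has nonnegative spectrum, the
spectral expansion shows that $d_s$ is nonincreasing and
\[
 |q_s(x,y)-1|\le d_s,\qquad(1-\gamma)^s\le d_s\le(1-\gamma)^s/\pi_*.
\]
Therefore $1/\gamma\le\sT\le2/(\gamma\sqrt{\pi_*})$, which gives the
second inequality of the theorem.

Let $r\ge1$ be least with $d_r\le10^{-2}$, so that $r\le10\sT$. Put
$\Lambda=\log(1/p_*)$. Since $\pi_*\ge p_*^r/2$ and $p_*\le1/2$, every
admissible word of length $n$ has probability at least $p_*^{n+r}$. If
$n\le8r$, the theorem follows from \eqref{eq:atoms} and \eqref{eq:crude}.
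Assume $n>8r$, and put
\[
 j=4r,\qquad H_t=f(K_t),\qquad W=(X_j,\ldots,X_{n-1}),\qquad
 Y=\E[H_j\mid W].
\]

Let $\Pp^\circ$ have density $q_1(X_{n-1},X_0)/\tr P^n$ relative to $\Pp$,
and note that $1\le\tr P^n\le1.01$. Under $\Pp^\circ$, the law of
$(X_0,\ldots,X_{n-1})$ is proportional to
$\prod_{i\in\mathbb Z_n}P(x_i,x_{i+1})$, so it is rotation invariant. For
$0\le s\le j$, the density on $\sigma(X_t:t\ge s)$ is
$q_{s+1}(X_{n-1},X_s)/\tr P^n$. This is at most $1+d_s$, and it lies in
$[1/2,2]$ when $s=j$.

\smallskip\noindent\emph{Removing one block.}
By the Markov property, $H_j-Y$ and $H_0-Y$ are orthogonal under $\Pp$.
Telescoping gives
\begin{equation}
 \E(H_0-Y)^2+\E(H_j-Y)^2=\E(H_j-H_0)^2\le2j^2\cD(f).
 \label{eq:open}
\end{equation}
The density bounds then give
\begin{equation}
 \|H_0-Y\|_{L^2(\Pp^\circ)}
 \le\sum_{s<j}\sqrt{2(1+d_s)\cD(f)}+2j\sqrt{\cD(f)}
 \le C\sT\sqrt{\cD(f)}.
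 \label{eq:closed}
\end{equation}

\smallskip\noindent\emph{Entropy on the cycle.}
Mark $\lfloor n/r\rfloor$ points $t_i$ of $\mathbb Z_n$, with gaps in
$[r,2r]$, and let $Z_i=X_{t_i}$. Under $\Pp^\circ$, their density relative
to the product of copies of $\pi$ is proportional to
$\prod_iq_{t_{i+1}-t_i}(z_i,z_{i+1})$. Thus \eqref{eq:AT} applies. Write
\[
 \Ent^\circ(H_0^2)=\E^\circ\Ent^\circ(H_0^2\mid Z)
 +\Ent^\circ(\E^\circ[H_0^2\mid Z]).
\]
Let $\mathcal F_i$ be generated by the letters of the cycle outside the
open arc $(t_{i-1},t_{i+1})$, and set
$a_i=\E^\circ\Ent^\circ(H_0^2\mid\mathcal F_i)$. Given $Z$, the bridges
between marks are independent. Tensorization bounds the first term by
$\sum_ia_i$. Given $(Z_l)_{l\ne i}$, the inside and outside of the $i$th
arc are independent. Convexity of entropy and \eqref{eq:AT} therefore
bound the second term by $2\sum_ia_i$.

Each arc has fewer than $j$ sites, and mean conditional entropy increases
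when the arc is enlarged. Both $H_0$ and the cyclic law are rotation
invariant, so $a_i\le\E^\circ\Ent^\circ(H_0^2\mid W)$. Given $W$, every
possible block $(X_0,\ldots,X_{j-1})$ has mass at least $p_*^{j+1}$. By
\eqref{eq:atoms} and \eqref{eq:closed},
\begin{equation}
 \Ent^\circ(H_0^2)\le C\frac nr\,j\Lambda\,\E^\circ(H_0-Y)^2
 \le Cn\Lambda\sT^2\cD(f).
 \label{eq:cycle}
\end{equation}

\smallskip\noindent\emph{Opening the cycle.}
Put $b=(n\Lambda\sT^2\cD(f))^{1/2}$ and $c=\E^\circ H_0$. Applying
\eqref{eq:cycle} to $f+t$ and using \eqref{eq:BG} gives
$\|H_0-c\|_{N,\Pp^\circ}\le Cb$. Under both laws, admissible words of
length $n$ have mass at least $p_*^{2n}$. So \eqref{eq:atoms},
\eqref{eq:open} and \eqref{eq:closed} give $\|H_0-Y\|_N\le Cb$ under both.
Since $Y$ depends only on $W$,
\[
 \|H_0-c\|_{N,\Pp}\le\|H_0-Y\|_{N,\Pp}+2\|Y-c\|_{N,\Pp^\circ}\le Cb.
\]
Replacing $c$ by $\E H_0$ costs a factor of at most two, and
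\eqref{eq:BG} completes the proof.
\end{proof}

\section{A gated obstruction on tori}
\label{sec:torus}

Let $P$ be as in Theorem~\ref{thm:torus}. Constants now depend only on
$d$, while $o(1)$ refers to $n\to\infty$ with $L$ fixed. We force half of
the window to be spent at the origin. Prescribing a few more counts then
keeps both ends away from it.

\subsection{Test functions supported on a face}

Let $\bu$ be the first unit vector of the torus, and let
$\ell\in\{1,3\}$. Call $\pm\bu,\ldots,\pm\ell\bu$ the \emph{gates}. We will
choose $g\ge0$ whose support $U$ avoids the gates, the origin and the
neighbors of the origin. The connected components of $U$ will be
$U_+\ni(\ell+1)\bu$ and $U_-\ni-(\ell+1)\bu$, which may coincide. Put
$g_\pm=g\one_{U_\pm}$ and
\[
 b_\pm=1-\frac{\pi(\sqrt{g_\pm Pg_\pm})}{\pi(g_\pm)}
 =\frac{\|\sqrt{g_\pm}-\sqrt{Pg_\pm}\|_2^2}{2\pi(g_\pm)}.
\]

Call a count $k$ \emph{allowed} if $k_0=\lfloor n/2\rfloor$, every gate
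has count one, both $U_+$ and $U_-$ are visited, and no other vertex is
visited. Define
\[
 f(k)=\one_{\{k\text{ allowed}\}}
 \prod_{x\in U}\Bigl(\frac{g(x)}{Pg(x)}\Bigr)^{k_x/2}.
\]
The \emph{weight} of a word is its probability times the value of $f^2$ at
its count. A word with allowed count is \emph{direct} if it or its
reversal has the form
\[
 (\text{run in }U_-),\ -\ell\bu,\ldots,-\bu,\ (\text{run at }0),\
 \bu,\ldots,\ell\bu,\ (\text{run in }U_+).
\]
On each component, $P_g$ is an irreducible aperiodic kernel. By
\eqref{eq:word}, the runs of length $i$ from $x$ to $y$ in $U_\pm$
contribute the total factor
\begin{equation}
 \frac{g(x)P_g^{i-1}(x,y)}{Pg(y)}\longrightarrow
 \frac{g(x)g(y)\pi(y)}{\pi(g_\pm Pg_\pm)}\qquad(i\to\infty).
 \label{eq:run}
\end{equation}

\begin{lemma}[Energy of a gated test function]
\label{lem:gate}
If direct words carry at least a fraction $1-\rho-o(1)$ of the total
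weight, then
\[
 \liminf_{n\to\infty}\frac{\CL(\tP_n)}n\ge\frac c{\rho+b_++b_-}.
\]
\end{lemma}

\begin{proof}
A word with allowed count has at most three runs at the origin. One of
them has length at least $\lfloor n/2\rfloor/3$, so the support of $f$ has
mass at most $e^{-cn}$ for large $n$. Jensen's inequality gives
$\Ent(f^2)\ge cn\mu_n(f^2)$.

Normalize the weight on direct words of the displayed orientation. By
\eqref{eq:run}, both outer runs have length tending to infinity in
probability. The first and last letters are asymptotically independent,
with laws proportional to $\pi g_-$ and $\pi g_+$. The next letter $X_n$
is drawn from $P(X_{n-1},\cdot)$, so its limiting law is
$\pi Pg_+/\pi(g_+)$. If $X_n\in U_+$ and the first run has length at least
two, then
\[
 \frac{f(K_1)}{f(K_0)}
 =\sqrt{\frac{Pg(X_0)}{g(X_0)}\,\frac{g(X_n)}{Pg(X_n)}}.
\]
The mean of this ratio on that event tends to $(1-b_-)(1-b_+)$. The other
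orientation is symmetric, and all other words contribute nonnegatively to
$\E f(K_0)f(K_1)$. Since $\cD(f)=\mu_n(f^2)-\E f(K_0)f(K_1)$, we obtain
$\cD(f)\le(\rho+b_++b_-+o(1))\mu_n(f^2)$.
\end{proof}

\subsection{Two slabs}

\begin{lemma}[Separated ends]
\label{lem:slab}
In every dimension, $\liminf_n\CL(\tP_n)/n\ge cL^4$.
\end{lemma}

\begin{proof}
Take $\ell=1$ and $w=\lfloor L/2\rfloor-2$. Let $t\in(-L/2,L/2]$ be the
first coordinate and $s=|t|-1$. Put $g=s^4(w-s)^4$ for $0\le s\le w$, and
$g=0$ otherwise. The components $U_\pm$ are two nonadjacent slabs. A word
with allowed count must pass between them through both gates. It is
therefore direct, and $\rho=0$.

On the side of $U_\pm$, for $0\le s\le w$, put $v=1+\min\{s,w-s\}$. Then
\[
 |g_\pm-Pg_\pm|\le Cw^4v^2,\qquad Pg_\pm\ge cw^4v^4,
\]
and both $g_\pm$ and $Pg_\pm$ vanish elsewhere. Hence
$(\sqrt{g_\pm}-\sqrt{Pg_\pm})^2\le Cw^4$ pointwise. Since
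$\pi(g_\pm)\ge cw^8$, we get $b_\pm\le CL^{-4}$. Apply
Lemma~\ref{lem:gate}.
\end{proof}

\subsection{A short tunnel}

\begin{lemma}[Ends in one component]
\label{lem:tunnel}
If $d\ge2$, then $\liminf_n\CL(\tP_n)/n\ge cL^d$.
\end{lemma}

\begin{proof}
Take $\ell=3$ and $g=\one_U$, where $U$ consists of the vertices at graph
distance at least two from $\{-2\bu,\ldots,2\bu\}$. This set is connected.
Since $g=Pg$ outside a set of bounded size, $b_\pm\le CL^{-d}$. It remains
to show that one can take $\rho=CL^{-d}$.

In a word with allowed count, collapse each maximal run in $U$ or at $0$
to one symbol. The resulting \emph{pattern} is a walk on the cycle
\[
 U,\ -3\bu,\ -2\bu,\ -\bu,\ 0,\ \bu,\ 2\bu,\ 3\bu
\]
that visits each gate once. There are boundedly many patterns.

Consider a pattern with $a$ runs in all, and suppose that $a'$ of them lie
in $U$ and have gates on both sides. There are order $n^{a-2}$ choices of
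run lengths, because the total times in $U$ and at $0$ are fixed. By
\eqref{eq:run}, a long run in $U$ between two gates contributes a factor
of order $L^{-d}$. A long run in $U$ at an end of the word contributes
order one, after summation over its free endpoint. These factors are
bounded in the run length, and choices with a run of bounded length form a
vanishing fraction. For large $n$, the weight of the pattern is thus
\begin{equation}
 \asymp L^{-d}\,2^{-\lfloor n/2\rfloor}\,n^{a-2}\,L^{-da'}.
 \label{eq:pattern}
\end{equation}
Direct patterns have $a=3$ and $a'=0$.

A string of positive gates between two runs is either all three gates, or
$\bu$ alone, or $3\bu$ alone. The last two cannot both occur, since then
$2\bu$ could not be visited. The same holds for negative gates, so
$a\le3$.

Suppose $a=3$ and $a'=0$. The middle run is then at $0$. After reversal if
necessary, the word starts with a run in $U$ and reaches $0$ through all
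the gates on one side. If the third run were at $0$, it would be reached
through the remaining neighbor of $0$, and the last two gates could never
be visited. So the third run is in $U$, and the pattern is direct.

Every other pattern has $a\le2$ or $a'\ge1$. By \eqref{eq:pattern}, their
total relative weight is at most $CL^{-d}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:torus}]
We have $\sS\ge1/\gamma\ge cL^2$ and $\sS\ge\pi_*^{-1/2}/4=L^{d/2}/4$. The
edge-isoperimetric inequality~\cite{BoL} and Cheeger's inequality give
$\lambda(A)\ge c(\#A)^{-2/d}$ for $\#A\le L^d/2$. Hence
$\sK\le CL^{\max\{2,d/2\}}$. Lemma~\ref{lem:FK} and \eqref{eq:equiv} now
give the order of $\sM(P)$.

The Fourier expansion of the walk gives the standard estimate
$d_s\le C(L^2/(s+1))^{d/2}e^{-cs/L^2}$. Summing its square root yields
$\sT\le CL^{\max\{2,d/2\}}$ for $d\ne4$, and $\sT\le CL^2\log L$ for
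$d=4$. As $p_*=1/(4d)$, Theorem~\ref{thm:lsi} gives the upper bounds on
$\CL(\tP_n)$. Lemmas~\ref{lem:slab} and~\ref{lem:tunnel} give the lower
bound.
\end{proof}

\section{Conclusion}

The comparison \eqref{eq:XZ} does not extend to entropy at any cost
depending only on the number of states. For lazy chains and long windows,
the modified log-Sobolev constant of the count kernel is $n$ times the
$L^4$ Sobolev constant of the chain, up to universal factors. We have not
tried to optimize those factors.

The full log-Sobolev constant also has order $n$ for each lazy kernel, but
its coefficient can be much larger. The reason is that leaving the support
of a test function has finite cost for $\cD$ and infinite cost for $\cJ$.
We do not know whether $\CL(\tP_n)/n$ converges. On the four-dimensional
torus our bounds for it differ by a factor $\log^2L$. The proof of
\eqref{eq:limit} also gives no useful rate of convergence.

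\end{document}
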